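# SHARP PAIRWISE SAMPLE SIZES FOR NEIGHBORHOOD SELECTION IN INCOHERENT GAUSSIAN GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The neighborhood of a node in a Gaussian graphical model on $p$ variables can be recovered without measuring all variables together, but the known sufficient number of samples per pair is quadratic in the degree $d$. We show that this requirement is necessary in the worst case. For models with bounded variances and mutual incoherence, over an explicit parameter range, we determine up to an absolute constant the pairwise sample size needed under the least favorable design. The rate is sharp jointly in the model parameters and in an overlap index computed from triples of nodes.

Suppose the incoherence and inverse-covariance bounds are constant and the smallest coefficient is of order $d^{-1/2}$. Then order $d^2\log p$ samples per pair can be necessary even when all pairs are measured equally often, whereas order $d\log p$ suffices when triples are also measured equally often. In the same regime, *every* design with at most $M$ sessions, each omitting at least $d$ non-target nodes, needs order $d^2\log p/M^2$ samples for $8\le M\le\sqrt d$. This is attained when $p>Md$. The lower bounds hold for all estimators and use covariance matrices whose largest eigenvalue may grow with $d$. The upper bounds are attained in polynomial time.

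***Index Terms*—** Graphical Model, Neighborhood Recovery, Minimax Lower Bound, Missing Data, Measurement Design

## 1. INTRODUCTION

Large neural recordings and integrated genomic studies are often assembled from sessions that each cover only some of the variables [3]. For such data, Zheng and Allen [1] proved that a version of the neighborhood lasso [4] recovers the neighborhood of a node once every pair containing a neighbor has been observed often enough. For a node with $d$ regression coefficients of order $d^{-1/2}$, they require order $d^2\log p$ samples per pair. With complete data, order $d\log p$ samples suffice [5]. The extra factor is ascribed in [1] to the absence of simultaneous measurements, and in the sequel [2] to the technical difficulties that this absence causes.

This leaves two questions. (i) Can a better estimator remove the extra factor, or improve any other factor in the bound of [1]? (ii) If not, which feature of the measurement design is responsible, and which designs avoid it?

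Earlier work does not settle them. The lower bounds in [6, 7] have the complete-data scaling. The analyses in [8, 9] rest, like [1], on entrywise covariance errors and give upper bounds. Closest to our work are the $\ell_2$ rates for sparse regression with missing covariates [10, 11], most recently the minimax rates of Risebrow and Berrett [12] for blockwise missingness. Those rates are linear in the sparsity and involve only single and pairwise observation counts. However, they treat the sub-Gaussian norm of the covariate vector, and hence the largest eigenvalue, as a constant. The guarantee of [1] bounds only the individual variances, so it allows the neighbors to share a strong common factor. We show that pairwise counts then no longer determine the sample complexity.

### 1.1. Contributions

The following results hold under Assumptions 1 and 2 below.

- We prove that the sample size condition of [1] is optimal up to an absolute constant for the least favorable design, apart from one parameter that can be removed. We also find the sharp dependence on the overlap of the design (Theorems 1 and 2).
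- We show that the quadratic cost is shared by all designs with a bounded number of sessions that each omit $d$ non-target nodes, and we find its optimal decay in the number of sessions (Theorem 3).
- We determine, up to a factor $\log p$, how many adaptively chosen pairwise measurements are needed to find one neighborhood (Theorem 4).

## 2. PROBLEM SETTING

**Notations:** $\|A\|_\infty$ is the largest absolute entry of $A$, and $|||A|||_\infty$ is its largest absolute row sum. We write $\|w\|_\Sigma^2=w^\top\Sigma w$, and $\mathbf 1_B$ is the indicator vector of $B$. Vectors indexed by subsets of $[p]$ are padded with zeros. The letters $c,C$ denote positive absolute constants.

Let $x^{(1)},\dots,x^{(N)}$ be independent draws from $\mathcal N(0,\Sigma)$, with $\Sigma\succ0$. A *design* is a fixed, known list of sets $V_1,\dots,V_N\subseteq[p]$, and we observe $x^{(k)}_{V_k}$. Put
$$n_{ij}=|\{k:i,j\in V_k\}|,\qquad n_{ijl}=|\{k:i,j,l\in V_k\}|.$$
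Fix a target node $a$. Let $\theta^*$ be the coefficient vector in the regression of $x_a$ on the other variables. Its support $S$ is the neighborhood of $a$, and $\bar S=S\cup\{a\}$.

**Assumption 1** (Model class). *$\Sigma$ belongs to the class $\mathcal C=\mathcal C(d,L,K,\gamma,\tau)$ defined by*
$$\|\Sigma\|_\infty\le1,\quad 1\le|S|\le d,\quad\|\theta^*\|_1\le L,\quad\min_{j\in S}|\theta_j^*|\ge\tau,$$
$$|||\Sigma_{SS}^{-1}|||_\infty\le K,\qquad|||\Sigma_{\bar S^cS}\Sigma_{SS}^{-1}|||_\infty\le1-\gamma .$$

The first condition fixes the scale, and $L,K,\tau$ correspond to $\kappa_1,\kappa_2,\theta_{\min}$ in [1]. On $\mathcal C$ we have
$$\|\theta^*\|_\Sigma\le1,\qquad\|w\|_2^2\le K\|w\|_\Sigma^2\ \text{ for }w\text{ supported on }S,\qquad|S|\le L/\tau.\tag{1}$$
Hence $\|\theta^*\|_1\le\min\{K/\tau,\sqrt{Kd}\}$, and the upper limit on $L$ below loses nothing.

**Assumption 2** (Parameter range). *Throughout, $p\ge64$, $4\le d\le p/2$, $0<\gamma\le1$, $K\ge16$, $0<\tau\le2^{-16}$ and $1\le L\le K/\tau$.*

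### 2.1. Estimator

Given a failure probability $\delta\in(0,1)$, set
$$\lambda=\frac{\tau}{2K},\quad\epsilon=\frac{\gamma\lambda}{20},\quad\rho=\frac{20L}{\gamma},\quad\nu=\log\frac{5p^2}{\delta},\quad\beta=\frac\nu\epsilon .$$

**The iteration:** For a candidate set $U\subseteq[p]\setminus\{a\}$ and $z\in\mathbb R^U$, define
$$\phi(s)=\cosh\big(\beta(|s|-\lambda)_+\big),\qquad\Phi(z)=\sum_{j\in U}\phi(z_j).$$
Start from $z_0=0$, and for $t=1,\dots,T$ let
$$\theta_t=\frac\rho\beta\nabla\log\Phi(z_{t-1}),\qquad u_t=e_a-\theta_t,\qquad z_t=z_{t-1}+g_t.\tag{2}$$
Here $g_t$ estimates $T^{-1}(\Sigma u_t)_U$ from one unused sample. The output is $\widehat S=\bigcup_{t\le T}\operatorname{supp}\theta_t$. Note that $\|\theta_t\|_1\le\rho$, and that $\theta_{t,j}=0$ whenever $|z_{t-1,j}|\le\lambda$.

**Using a fixed design:** Given a threshold $n$, take $U=\{j\ne a:n_{ij}\ge n\text{ for all }i\neq j\}$ and $T=\lceil N/2\rceil$. Read the samples in uniformly random order. Just before step $t$ there are $N_t=N-t+1$ unread samples, of which $n_{ij}(t)$ contain both $i$ and $j$. If the next sample is $x_V$, put
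$$g_{t,j}=\frac{N_t}{T}\,x_j\sum_{i\in V}\frac{u_{t,i}x_i}{n_{ij}(t)}\quad(j\in U\cap V),\qquad g_{t,j}=0\quad(j\in U\setminus V).\tag{3}$$
Once the counts are tabulated, a step costs $O(p+|V|^2)$ operations.

Iteration (2) is the exponentiated gradient method [13] with a threshold added. Hazan and Koren [14] used that method, with importance-weighted gradients, for prediction from partially observed attributes. The idea of thresholding accumulated gradients, and using incoherence to keep the whole path inside the true support, appears in [15, 16]. What we add is a bound in which the gradient noise is absorbed by the prediction error along the path (Proposition 1).

## 3. THEORETICAL GUARANTEES

Section 3.1 gives the matching bounds, and Section 3.2 treats special designs. The proofs are in Section 4.

### 3.1. Main Result: The Minimax Pairwise Sample Size

**Definition 1.** *A design is $(n,\omega)$-regular at $S$ if $n_{ij}\ge n$ for all $i\in S$, $j\ne i$, and*
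$$Q^{(j)}:=\Big(\frac{n_{ijl}}{n_{ij}n_{jl}}\Big)_{i,l\in S}\preceq\frac\omega n\,(I+\mathbf 1\mathbf 1^\top)\qquad\text{for all }j\ne a.\tag{4}$$

The first requirement is that of [1]. The *overlap index* $\omega$ is large when a large part of $S$ is repeatedly observed without the rest. If $|V_k\cap S|\le r$ for all $k$, then Cauchy–Schwarz gives
$$w^\top Q^{(j)}w=\sum_{k:\,j\in V_k}\Big(\sum_{i\in V_k\cap S}\frac{w_i}{n_{ij}}\Big)^2\le\frac rn\|w\|_2^2,\tag{5}$$
so (4) holds with $\omega=r$. In particular, $\omega=d$ imposes no restriction. Define
$$R=\min\{L^2,K\omega\},\qquad n^*(\omega)=\frac{K^2R}{\gamma^2\tau^2}\log p .$$

**Theorem 1** (Lower bound). *Let $2\le\omega\le d$, and let $n\le c\,n^*(\omega)$ be a positive integer. There are a finite family in $\mathcal C$ and a design with $n_{ij}=n$ for all $i\ne j$ such that:*

- *the design is $(n,\omega)$-regular at the neighborhood of $a$ in every member of the family;*
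- *every estimator of $S$ errs with probability at least $1/2$ on some member.*

*The same conclusions hold for another design, which has $n_{ij}\ge n$ for all $i,j$ and $|V_k|\le\omega$ for all $k$. Every member satisfies $\kappa_3:=|||\Sigma_{\bar S^cS}|||_\infty\le1$. If $\gamma\ge1/2$, its whole graph has maximum degree at most $d$.*

**Theorem 2** (Upper bound). *Let $\Sigma\in\mathcal C$ and $\omega\ge1$, and let the design be $(n,\omega)$-regular at $S$. If*
$$n\ge C\,\frac{K^2R}{\gamma^2\tau^2}\log\frac p\delta,$$
*then the estimator (2)–(3) returns $S$ with probability at least $1-\delta$.*

**Remark 1.** In our normalization, the sufficient pairwise sample size in [1, Theorem 1] is of order
$$\frac{\kappa_2^2}{\gamma^2}\Big[(\kappa_3^2+1)|S|^2+\frac{(\kappa_1+1)^2}{\theta_{\min}^2}\Big]\log p .$$
We have $|S|\le\kappa_1/\theta_{\min}$ and $\kappa_1^2\le\min\{L^2,Kd\}$, so this is $O(n^*(d))$ on $\mathcal C$ when $\kappa_3\le1$. By Theorem 1, the powers of $\kappa_1,\kappa_2,\gamma,\theta_{\min}$ and $\log p$ are simultaneously optimal. This remains so when every pair in the graph is measured equally well. By Theorem 2, the dependence on $\kappa_3$ can be removed.

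**Remark 2.** In the hard example, two groups of neighbors $B,B'$ share a strong factor, which cancels in the regression for $x_a$. Whether a further node $j$ is a neighbor depends on its small covariance with $B$. Samples containing $j$, $B$ and $B'$ would cancel the factor. Separate samples of each pair $\{i,j\}$, $i\in B$, would average it out. Samples containing $j$ and all of $B$, but none of $B'$, do neither.

**Remark 3.** A strong factor is unavoidable in such examples. Theorem 2 also holds without (4) if $\omega$ is replaced by $\max\{1,\lambda_{\max}(\Sigma_{SS})\}$ (Section 4.4). Thus the extra factor $d$ does not arise when the largest eigenvalue is bounded.

### 3.2. Consequences and Extensions for Special Designs

Let $\mathcal C_d$ be the class with $K=16$, $\gamma=1/2$, $\tau=2^{-16}d^{-1/2}$ and $L=K/\tau$. On this class $n^*(\omega)\asymp\omega d\log p$ for $\omega\le d$.

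**Corollary 1.** *On $\mathcal C_d$ the following hold.*

1. *Among designs in which all pairs have the same sample size, the worst-case requirement is $\Theta(d^2\log p)$ samples per pair.*
2. *Among designs measuring at most $r$ nodes at a time, where $2\le r\le d$, it is $\Theta(rd\log p)$.*
3. *If all pairs have the same sample size, and all triples have the same sample size, then $O(d\log p)$ samples per pair suffice.*

So isolated pairs and complete samples both achieve the linear rate, while designs with intermediate overlap and the same pairwise counts can require the quadratic rate. The next result shows that no special arrangement is needed for this to happen. An *$M$-session design* is one in which every $V_k$ is one of $M$ sets $W_1,\dots,W_M$, not necessarily distinct, each omitting at least $d$ nodes other than $a$.

**Theorem 3** (Few sessions). *Let $8\le M\le\sqrt d$.*

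1. *For every $M$-session design with $N\le c\,d^2M^{-2}\log p$, every estimator errs with probability at least $1/2$ on some $\Sigma\in\mathcal C_d$.*
2. *If $p>Md$ and $N\ge C\,d^2M^{-2}\log p$, there are an $M$-session design with at most $N$ samples and a polynomial-time estimator that succeeds with probability at least $1-1/p$ on all of $\mathcal C_d$.*

Order $\sqrt d$ such sessions are therefore necessary, and for large $p$ sufficient, to reach the complete-data rate $d\log p$.

Finally we consider active learning, which [1] suggests as an application. An *adaptive pairwise scheme* chooses at most two nodes in each of $T$ rounds, using its past observations, and measures them on a fresh sample.

**Theorem 4** (Adaptive pairs). *Let $T^*=pK^2\min\{L^2,Kd\}/(\gamma\tau)^2$. Every scheme with $T\le cT^*$ errs with probability at least $1/2$ on some $\Sigma\in\mathcal C$. Some scheme with $T\le CT^*\log(p/\delta)$ succeeds with probability at least $1-\delta$ on all of $\mathcal C$.*

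**Remark 4.** On $\mathcal C_d$ this scheme uses $O(d^2p\log p)$ measurements. The strategy behind [1, Corollary 2] measures every pair containing a neighbor. It uses order $d^3p\log p$ measurements and needs the neighborhood in order to choose the pairs.

## 4. PROOFS

### 4.1. Three standard facts

**(F1)** Let $(Y,Z)$ be centered and jointly Gaussian with cross-covariance $yz^\top$. Put
$$\varrho^2=(y^\top\mathrm{Cov}(Y)^{-1}y)(z^\top\mathrm{Cov}(Z)^{-1}z).$$
If $\varrho^2\le1/4$, then both Kullback–Leibler divergences between the joint law and the product of its marginals are at most $\varrho^2$. Indeed, whitening and rotating reduces the claim to two scalars with correlation $\varrho$. The divergences are then $-\frac12\log(1-\varrho^2)$ and $\frac{\varrho^2}{1-\varrho^2}+\frac12\log(1-\varrho^2)$.

**(F2)** Suppose $m\ge16$ and $\mathrm{KL}(P_j\|P_0)\le\frac14\log m$ for $j=1,\dots,m$, where $P_0$ is any probability law. By Fano's inequality, every estimator of $j$ has average error at least $1-(\frac14\log m+\log2)/\log m\ge1/2$.

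**(F3)** Let $\psi(y)=e^{|y|}-1-|y|$. If $X,Y$ are centered Gaussians with $\mathrm{Var}X\le1$ and $\mathrm{Var}Y=\sigma^2\le1/16$, then $\mathbb E\psi(XY)\le8\sigma^2$. To see this, use Cauchy–Schwarz to get $\mathbb E|XY|^k\le\sigma^k(2k-1)!!\le(2\sigma)^kk!$, and sum the series for $\psi$ over $k\ge2$.

### 4.2. Proof of Theorem 1

*Parameters.* Set
$$\mu=\frac8K,\quad\gamma_0=\min\{2\gamma,1\},\quad s=2^{-11}\sqrt R,\quad b=\Big\lceil\frac{32s^2}K\Big\rceil,\quad\alpha=2\tau\mu\gamma_0,\quad\eta=\frac{4\alpha}s .$$
We claim that
$$s/b\ge32\tau,\qquad b+1\le\omega,\qquad2b+2\le d.\tag{6}$$
If $b=1$, this follows from $R\ge1$, $\omega\ge2$ and Assumption 2. If $b\ge2$, then $b\le64s^2/K\le2^{-16}\omega$, and $32\tau b/s\le\tau\sqrt R/K\le\tau L/K\le1$. This proves (6). It follows that
$$\eta b\le\frac{\mu\gamma_0}4\le\frac18,\qquad\eta\le\frac{2^{18}\gamma\tau}{K\sqrt R}.\tag{7}$$

*The models.* Choose disjoint sets $B,B',J,J'\subseteq[p]\setminus\{a\}$ with $|B|=|B'|=b$ and $|J|=|J'|=m:=\lceil p/4\rceil$. Fix a bijection $j\mapsto j'$ from $J$ to $J'$. Let $f,f',f_j,\zeta_i$ be independent standard normals, and put
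$$x_i=f+\sqrt\mu\,\zeta_i\quad(i\in B\cup B'),\qquad x_j=f_j+y_j,\quad x_{j'}=f_j-y_j\quad(j\in J),$$
where $y_j=\sqrt{\mu(1-\gamma_0)}\,f'+\sqrt{\mu\gamma_0}\,\zeta_j$. The remaining nodes other than $a$ are independent standard normals. Let $\Gamma^{(0)}$ be the covariance of these $p-1$ variables. Dropping the contributions of $f$ and $f'$ shows that $\Gamma^{(0)}\succeq\mu\gamma_0I$.

For $j\in J$ define
$$E^{(j)}=-\eta(\mathbf 1_Be_j^\top+e_j\mathbf 1_B^\top),\qquad\Gamma^{(j)}=\Gamma^{(0)}+E^{(j)},$$
$$\theta^{(j)}=\frac sb(\mathbf 1_B-\mathbf 1_{B'})+(2\tau+\alpha)e_j-(2\tau-\alpha)e_{j'} .$$
Since $|||E^{(j)}|||_\infty=\eta b$, (7) gives $\Gamma^{(j)}\succ0$.

The key property is that $v=\Gamma^{(j)}\theta^{(j)}$ does not depend on $j$. The last two terms of $\theta^{(j)}$ correspond to the variable $2\alpha f_j+4\tau y_j$, so the entries of $v$ are as follows.

| Coordinates | Entry of $v$ |
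|---|---|
| $B$ | $\mu s/b-\eta(2\tau+\alpha)$ |
| $B'$ | $-\mu s/b$ |
| $J\setminus\{j\}$ | $4\tau\mu(1-\gamma_0)=4\tau\mu-2\alpha$ |
| $j$ | $2\alpha+4\tau\mu-\eta s=4\tau\mu-2\alpha$ |
| $J'\setminus\{j'\}$ | $-4\tau\mu(1-\gamma_0)=2\alpha-4\tau\mu$ |
| $j'$ | $2\alpha-4\tau\mu$ |

All other entries vanish. Listing node $a$ first, define
$$\Sigma^{(j)}=\frac12\begin{pmatrix}2&v^\top\\ v&\Gamma^{(j)}\end{pmatrix}.\tag{8}$$
These $m$ matrices agree outside $B\times J$ and its transpose.

*Membership in $\mathcal C$.* Since $\theta^{(j)\top}E^{(j)}\theta^{(j)}\le0$,
$$\theta^{(j)\top}\Gamma^{(j)}\theta^{(j)}\le2\mu s^2/b+4\alpha^2+16\tau^2\mu\le\tfrac12+12\tau^2<2 .$$
Hence $\Sigma^{(j)}\succ0$. Its diagonal is at most $1$, its regression vector is $\theta^{(j)}$, and its neighborhood is $S=S_j=B\cup B'\cup\{j,j'\}$. By (6) and $\alpha\le\tau$, we have $|S|\le d$, and all nonzero coefficients are at least $\tau$ in absolute value. Also $\|\theta^{(j)}\|_1=2s+4\tau\le L$.

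The matrix $G=\Gamma^{(0)}_{SS}$ is block diagonal, with blocks $\mathbf 1\mathbf 1^\top+\mu I$ and $\left(\begin{smallmatrix}1+\mu&1-\mu\\1-\mu&1+\mu\end{smallmatrix}\right)$. Inverting the blocks gives $|||G^{-1}|||_\infty\le2/\mu$. By (7),
$$(\Gamma^{(j)}_{SS})^{-1}=G^{-1}(I+E^{(j)}_{SS}G^{-1})^{-1},\qquad|||(I+E^{(j)}_{SS}G^{-1})^{-1}|||_\infty\le\frac1{1-\gamma_0/2}.$$
Therefore $|||(\Sigma^{(j)}_{SS})^{-1}|||_\infty\le8/\mu=K$.

For $k\notin\bar S$, the row $\Gamma^{(j)}_{kS}$ is zero or $\pm\mu(1-\gamma_0)(e_j-e_{j'})^\top$. This gives $\kappa_3\le1$. Since $G(e_j-e_{j'})=2\mu(e_j-e_{j'})$, it also gives
$$\|\Gamma^{(j)}_{kS}(\Gamma^{(j)}_{SS})^{-1}\|_1\le\frac{1-\gamma_0}{1-\gamma_0/2}\le1-\gamma .$$
Thus $\Sigma^{(j)}\in\mathcal C$. If $\gamma\ge1/2$, then $\gamma_0=1$, and $\Sigma^{(j)}$ splits into the block $\bar S$, pairs and singletons. Its graph then has maximum degree at most $d$.

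*The designs.* The first design takes $n$ samples of $B\cup J$. The second instead takes $n$ samples of $B\cup\{j\}$ for each $j\in J$. Both then take $n$ separate samples of each pair not yet covered. The first has $n_{ij}=n$ for all $i\ne j$, and the second has $|V_k|\le b+1$. In both, $|V_k\cap S_j|\le b+1\le\omega$, so they are regular by (5).

*The information bound.* Call a sample *informative* if it meets both $B$ and $J$. Its node set is then $B\cup J_0$ for some $J_0\subseteq J$. Each $j\in J$ lies in exactly $n$ informative samples. Every other sample has the same law under all the $\Sigma^{(j)}$.

Let $P_j$ be the law of the data under $\Sigma^{(j)}$. Let $P_0$ be the product law that draws informative samples from the marginals of $\mathcal N(0,\Gamma^{(0)}/2)$ and all other samples from their common law. The two differ only on the $n$ informative samples containing $j$. For each of these, (F1) applies with
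$$\varrho^2=\eta^2\cdot\mathbf 1^\top(\mathbf 1\mathbf 1^\top+\mu I_b)^{-1}\mathbf 1\cdot\big((\Gamma^{(0)}_{J_0J_0})^{-1}\big)_{jj}\le\eta^2 ,$$
because the middle factor is $b/(b+\mu)$ and $\Gamma^{(0)}_{JJ}\succeq I$. Thus $\mathrm{KL}(P_j\|P_0)\le n\eta^2$. By (7) and $\log m\ge\frac12\log p$, this is at most $\frac14\log m$ when $n\le c\,n^*(\omega)$. The sets $S_j$ are distinct, so (F2) completes the proof. ∎

### 4.3. Analysis of the iteration

Let $\mathbb E_t$ denote expectation given the history before step $t$. Put
$$D=\rho\epsilon=\frac{L\tau}{2K}\le\frac12,\qquad\Delta_t=\|\theta_t-\theta^*\|_\Sigma^2 .$$
We will use that $3+\rho\le1/\epsilon$. If $\theta_t$ is supported on $S$, then (1) gives
$$\|\theta_t-\theta^*\|_1^2\le\frac{KL}\tau\Delta_t=\frac{L^2\Delta_t}{2D}.\tag{9}$$
Call step $t$ *admissible* if
$$\mathbb E_tg_t=\frac1T(\Sigma u_t)_U\quad\text{and}\quad\max_{j\in U}\mathbb E_t\psi(2\beta g_{t,j})\le\frac\nu T\Big(1+\frac{\Delta_t}{2D}\Big).\tag{10}$$

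**Proposition 1.** *Let $\Sigma\in\mathcal C$ and $S\subseteq U$. Outside an event of probability at most $3pe^{-\nu}$, the following holds: if every step $t$ with $\operatorname{supp}\theta_t\subseteq S$ is admissible, then $\widehat S=S$.*

*Proof.* Admissibility of a step is determined by the history before it. We may therefore stop all processes just before the first inadmissible step. The normal equations give $(\Sigma u_t)_U=\Sigma_{UU}(\theta^*-\theta_t)$. Define
$$H(z)=\Phi(z)e^{-\beta\langle\theta^*,z\rangle/\rho},\qquad\Lambda_t=\frac1{TD}\sum_{k\le t}\Delta_k,\qquad w_t=\frac1T\sum_{k\le t}(\theta^*-\theta_k).$$

*Step 1: the path stays near the threshold.* We have $|\phi'|\le\beta\phi$. Also $\phi'$ is locally Lipschitz, with $\phi''\le\beta^2\phi$ almost everywhere. Fix $z$ and $g$, and put
$$h_j(s)=\phi(z_j+sg_j)e^{-\beta\langle\theta^*,z+sg\rangle/\rho},\qquad b_j=\beta\big(|g_j|+|\langle\theta^*,g\rangle|/\rho\big).$$
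Then $|h_j'|\le b_jh_j$, and $h_j''(s)\le b_j^2h_j(s)\le b_j^2h_j(0)e^{b_js}$ for almost every $s\in[0,1]$. Taylor's formula gives
$$h_j(1)\le h_j(0)+h_j'(0)+h_j(0)\psi(b_j).$$

Take $z=z_{t-1}$ and $g=g_t$. Since $\|\theta^*\|_1\le\rho$, the number $b_j$ is at most a combination of the $|2\beta g_{t,i}|$ with deterministic nonnegative weights of sum at most one. By convexity, $\mathbb E_t\psi(b_j)\le\max_i\mathbb E_t\psi(2\beta g_{t,i})$. By (2),
$$\sum_jh_j'(0)=\frac\beta\rho H(z_{t-1})\langle\theta_t-\theta^*,g_t\rangle,$$
and this has conditional mean $-\nu H(z_{t-1})\Delta_t/(TD)$. Summing over $j$ and using (10),
$$\mathbb E_tH(z_t)\le H(z_{t-1})\exp\Big\{\frac\nu T\Big(1-\frac{\Delta_t}{2D}\Big)\Big\}.$$

So the stopped process $H(z_t)\exp(-\nu t/T+\nu\Lambda_t/2)$ is a nonnegative supermartingale, starting at $|U|\le p$. By the maximal inequality, outside an event of probability $e^{-\nu}$,
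$$\log H(z_t)+\nu\Lambda_t/2\le\log p+2\nu$$
for all $t$ up to the stopping time. Let $y=(\|z_t\|_\infty-\lambda)_+$. Then
$$\log\Phi(z_t)\ge\beta y-\log2,\qquad\langle\theta^*,z_t\rangle/\rho\le\tfrac\gamma{20}(\lambda+y)\le\epsilon+y/2 .$$
Since $\log(2p)\le\nu$, we obtain $y/(2\epsilon)+\Lambda_t/2\le4$. Hence
$$\|z_t\|_\infty\le\lambda+8\epsilon,\qquad\Lambda_t\le8.\tag{11}$$

*Step 2: the accumulated noise is small.* The increments of $\xi_t=z_t-\Sigma_{UU}w_t$ are $g_t-\mathbb E_tg_t$. The inequality $e^y\le1+y+\psi(y)$ implies $\mathbb Ee^{X-\mathbb EX}\le e^{\mathbb E\psi(X)}$. By (10), each stopped process
$$\exp(\pm2\beta\xi_{t,j}-\nu t/T-\nu\Lambda_t/2)$$
is therefore a supermartingale. Outside an event of probability $2pe^{-\nu}$, we get $2\beta\|\xi_t\|_\infty\le2\nu+\nu\Lambda_t/2$ up to the stopping time. With (11), this gives $\|\xi_t\|_\infty\le3\epsilon$.

*Step 3: support recovery.* Work outside the two exceptional events. We have $\theta_1=0$. Suppose $\theta_1,\dots,\theta_t$ are supported on $S$. Then steps $1,\dots,t$ are admissible, $w_t$ is supported on $S$, and $\|\Sigma_{SS}w_t\|_\infty\le\lambda+11\epsilon$. For $j\in U\setminus S$, incoherence and $\gamma\lambda=20\epsilon$ give
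$$|z_{t,j}|\le(1-\gamma)(\lambda+11\epsilon)+3\epsilon<\lambda .$$
So $\theta_{t+1}$ is supported on $S$, and by induction $\widehat S\subseteq S$. Finally,
$$\Big\|\theta^*-\frac1T\sum_{t\le T}\theta_t\Big\|_\infty=\|w_T\|_\infty\le K(\lambda+11\epsilon)<2K\lambda=\tau .$$
Every $j\in S$ thus lies in the support of some $\theta_t$. ∎

### 4.4. Proofs of Theorem 2 and Corollary 1

Regularity gives $S\subseteq U$. Choose the constant in Theorem 2 so that $n\ge4224R\nu/\epsilon^2$.

*The unread counts.* For $j\in U$ and $i\in[p]$, the ratio
$$X_{ij}(t)=\frac{n_{ij}(t)/N_t}{n_{ij}/N}$$
is a martingale with mean one. The count $n_{ij}(T)$ is hypergeometric with mean at least $n/2$. Its moment generating function is at most that of the corresponding binomial variable [17, Theorem 4]. Doob's inequality and the Chernoff bound give
$$\mathbb P\Big(\max_{t\le T}|X_{ij}(t)-1|>\epsilon\Big)\le2e^{-n\epsilon^2/6}\le2e^{-\nu}.$$
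Outside an event of probability $2p^2e^{-\nu}$, all these ratios stay within $\epsilon$ of one. Since $(2p^2+3p)e^{-\nu}\le\delta$, it suffices to verify (10) at any history where the current ratios satisfy this bound and $\operatorname{supp}\theta_t\subseteq S$.

*Admissibility.* The next index is uniform among the unread ones, and its value is independent of the history. Hence (3) is unbiased.

Fix $j\in U$. For $w$ supported on $\bar S$, define a seminorm by
$$\|w\|_{(j)}^2=n\sum_{k:\,j\in V_k}\mathrm{Var}\Big(\sum_{i\in V_k}\frac{w_ix_i}{n_{ij}}\Big).$$
We have $\|e_i\|_{(j)}^2=n\Sigma_{ii}/n_{ij}\le1$, so $\|w\|_{(j)}\le\|w\|_1$. If $w$ is supported on $S$, then (4), the Schur product theorem and (1) give
$$\|w\|_{(j)}^2=n\,w^\top(\Sigma_{SS}\circ Q^{(j)})w\le\omega\big(\|w\|_2^2+\|w\|_\Sigma^2\big)\le2K\omega\|w\|_\Sigma^2.\tag{12}$$
Combining these two bounds with (9) and $D\le1/2$,
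$$\|\theta^*\|_{(j)}^2\le2R,\qquad\|\theta_t-\theta^*\|_{(j)}^2\le R\Delta_t/D .$$
Put $\tilde u_i=u_{t,i}/X_{ij}(t)$. Then $\|\tilde u-u_t\|_1\le2\epsilon(1+\rho)\le2$, and therefore
$$\|\tilde u\|_{(j)}^2\le\big(3+\sqrt{2R}+\sqrt{R\Delta_t/D}\big)^2\le33R\Big(1+\frac{\Delta_t}{2D}\Big).$$

If the next sample has node set $V_k\ni j$, then
$$2\beta g_{t,j}=x_j\cdot\frac{2\beta N}T\sum_{i\in V_k}\frac{\tilde u_ix_i}{n_{ij}} .$$
The second factor has standard deviation at most $4\beta(3+\rho)/n\le4\nu/(\epsilon^2n)\le1/4$. We apply (F3), average over the $N_t\ge T$ unread samples, and obtain
$$\mathbb E_t\psi(2\beta g_{t,j})\le\frac{128\beta^2}{Tn}\|\tilde u\|_{(j)}^2\le\frac\nu T\Big(1+\frac{\Delta_t}{2D}\Big).$$
Proposition 1 now proves Theorem 2. ∎

Condition (4) was used only in (12). The Schur product theorem also gives $n\,\Sigma_{SS}\circ Q^{(j)}\preceq\lambda_{\max}(\Sigma_{SS})I$, which proves Remark 3.

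Parts 1 and 2 of Corollary 1 follow from Theorems 1 and 2 and (5). For part 3, let $n_3\le n$ be the common triple count. On the indices $S\setminus\{j\}$, the matrix $Q^{(j)}$ equals
$$n^{-2}\big((n-n_3)I+n_3\mathbf 1\mathbf 1^\top\big)\preceq n^{-1}(I+\mathbf 1\mathbf 1^\top).$$
This settles the case $j\notin S$. If $j\in S$, we split off coordinate $j$ and use $Q^{(j)}_{jj}\le1/n$ to get
$$n\,w^\top Q^{(j)}w\le2\|w\|_2^2+2(\mathbf 1^\top w-w_j)^2\le6\|w\|_2^2+4(\mathbf 1^\top w)^2 .$$
So Theorem 2 applies with $\omega=6$. ∎

### 4.5. Proof of Theorem 3

*Lower bound.* Let $b=\lfloor(d-1)/M\rfloor\ge d/(2M)$. Each session omits at least $d$ non-target nodes, so we can greedily choose disjoint sets $B_l\subseteq[p]\setminus(W_l\cup\{a\})$ of size $b$, for $l=1,\dots,M$. Let $B$ be their union and $J=[p]\setminus(B\cup\{a\})$. Then $|B|\le d-1$ and $|J|\ge p/2$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^B$ onto the vectors that are constant on each $B_l$ and sum to zero. Put
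$$G=I+b\Pi=I+\sum_l\mathbf 1_{B_l}\mathbf 1_{B_l}^\top-\frac1M\mathbf 1_B\mathbf 1_B^\top,\qquad w=\frac{\mathbf 1_B}{\sqrt{|B|}} .$$
Then $G_{ii}\le2$ and $Gw=w$. Also $G^{-1}=I-\frac b{1+b}\Pi$, so $|||G^{-1}|||_\infty\le3$. Define $\Gamma^{(0)}=\mathrm{diag}(G,I_J)$ and, for $j\in J$,
$$\Gamma^{(j)}=\Gamma^{(0)}-\tau(we_j^\top+e_jw^\top),\qquad\theta^{(j)}=w+\tau e_j .$$
Again $v=\Gamma^{(j)}\theta^{(j)}=(1-\tau^2)w$ does not depend on $j$. Define $\Sigma^{(j)}$ by (8) for $j\in J\cup\{0\}$. These matrices are positive definite, because $\Gamma^{(j)}\succeq(1-\tau)I$ and $v^\top(\Gamma^{(j)})^{-1}v\le1$.

For $j\in J$, the neighborhood is $S=B\cup\{j\}$, its coefficients are at least $\tau$, and $\Sigma^{(j)}_{\bar S^cS}=0$. Moreover $|||\Gamma^{(j)}-\Gamma^{(0)}|||_\infty=\tau\sqrt{|B|}\le1/6$, so a Neumann series gives $|||(\Sigma^{(j)}_{SS})^{-1}|||_\infty\le12$. The bound $\|\theta^{(j)}\|_1\le K/\tau$ is then automatic, and $\Sigma^{(j)}\in\mathcal C_d$.

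Consider a sample from session $l$. Enlarging its node set to $[p]\setminus B_l$ can only increase the divergence. Let $F=B\setminus B_l$. Under $\Sigma^{(0)}$, the variable $x_j$ is independent of the other observed variables, and both marginal laws are the same as under $\Sigma^{(j)}$. So (F1) applies with
$$\varrho^2=\tau^2w_F^\top\big(G_{FF}-\tfrac12v_Fv_F^\top\big)^{-1}w_F\le2\tau^2w_F^\top G_{FF}^{-1}w_F\le\frac{2\tau^2}{1+b/M}\le\frac{4\tau^2M^2}d .$$
Here we used $v_Fv_F^\top\preceq I\preceq G_{FF}$ and $G_{FF}\mathbf 1=(1+b/M)\mathbf 1$. The divergence of the whole data set is at most $4N\tau^2M^2/d$. Since $\tau^2\asymp1/d$, (F2) proves part 1.

*Upper bound.* Partition $U=[p]\setminus\{a\}$ into sets $A_1,\dots,A_M$ of size at least $d$. Take $\lfloor N/M\rfloor$ samples of each $W_l=[p]\setminus A_l$. Run (2) with $T=\lfloor N/8\rfloor$ and $\delta=1/(2p)$. For now, suppose each session has an unlimited supply of samples.

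At step $t$, choose $l$ uniformly among the $m=\lceil M/2\rceil$ indices with the smallest values of $\|(\theta_t)_{A_l}\|_1$. Each of these values is at most $2\|\theta_t\|_1/M$. Let $\pi_{ij}$ be the conditional probability that $i,j\in W_l$. Read an unused sample of session $l$ and set
$$g_{t,j}=\frac1T\,x_j\sum_{i\in W_l}\frac{u_{t,i}x_i}{\pi_{ij}}\quad(j\in U\cap W_l),\qquad g_{t,j}=0\quad(j\in A_l).$$
This is unbiased. We have $\pi_{ij}\ge1-2/m\ge1/2$ and $0\le\pi_{jj}-\pi_{ij}\le1/m$. Hence $1\le\pi_{jj}/\pi_{ij}\le1+4/M$, and the ratio equals $1$ for $i=a$.

It follows that the coefficient vector of the sum, multiplied by $\pi_{jj}$, is within $\ell_1$ distance $6\|\theta_t\|_1/M$ of $u_t$. If $\operatorname{supp}\theta_t\subseteq S$, the standard deviation $\sigma$ of the sum thus satisfies
$$\sigma\le2\Big(\|u_t\|_\Sigma+\frac{6\|\theta_t\|_1}M\Big)\le\frac{50\sqrt d}M\big(1+\sqrt{\Delta_t}\big).$$
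The last step uses $\|u_t\|_\Sigma\le1+\sqrt{\Delta_t}$, the bound $\|\theta_t\|_1\le4\sqrt d\,(1+\sqrt{\Delta_t})$ from (1), and $M\le\sqrt d$. Also $\sigma\le2\|u_t\|_1\le2/\epsilon$.

Since $\epsilon^{-2}\asymp d$, the hypothesis on $N$ makes $T$ at least a large constant times $dM^{-2}\nu/\epsilon^2$. Then (F3) applies and gives $\mathbb E_t\psi(2\beta g_{t,j})\le32\beta^2\mathbb E_t[\sigma^2]/T^2$. As $2D\le1$, this implies (10). By Proposition 1, the error probability is at most $1/(2p)$.

It remains to check the supply of samples. The number read from any one session is stochastically dominated by $\mathrm{Bin}(T,2/M)$. The probability that some session is asked for more than $4T/M\le\lfloor N/M\rfloor$ samples is at most $Me^{-2T/(3M)}\le1/(2p)$. This proves part 2. ∎

### 4.6. Proof of Theorem 4

*Lower bound.* Use the family of Section 4.2 with $\omega=d$. Let $P_0$ be the law of the transcript when pairs in $B\times J$ are answered from $\mathcal N(0,\Gamma^{(0)}/2)$ and all other queries from their common marginal. Let $T_j$ be the number of queries in $B\times\{j\}$. Since
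$$\sum_{j\in J}\Big(\frac{\mathbb E_{P_0}T_j}T+P_0(\widehat S=S_j)\Big)\le2,$$
some $j$ has both terms at most $2/m\le1/8$, where $m=\lceil p/4\rceil$. The chain rule and (F1) give $\mathrm{KL}(P_0\|P_j)\le2\eta^2T/m$. By Pinsker's inequality,
$$P_j(\widehat S=S_j)\le\tfrac18+\sqrt{\eta^2T/m}.$$
By (7), this is at most $1/2$ when $T\le cT^*$.

*Upper bound.* Replace $L$ by $\min\{L,\sqrt{Kd}\}$, which does not change $\mathcal C$. Run (2) with $U=[p]\setminus\{a\}$ and $T=\lceil256pL^2\nu/\epsilon^2\rceil$. Following the sampling rule of [14], draw $j$ uniformly from $U$, and draw $i$ independently with probability $|u_{t,i}|/\|u_t\|_1$. Measure $\{i,j\}$ and set
$$g_t=\frac{p-1}T\|u_t\|_1\,\mathrm{sign}(u_{t,i})\,x_ix_j\,e_j .$$
This is unbiased. Since $\|u_t\|_1\le1/\epsilon$, (F3) applies and gives $\mathbb E_t\psi(2\beta g_{t,k})\le32\beta^2p\|u_t\|_1^2/T^2$ for every $k\in U$. If $\operatorname{supp}\theta_t\subseteq S$, then (9) gives $\|u_t\|_1^2\le8L^2(1+\Delta_t/(2D))$. So (10) holds, and Proposition 1 completes the proof. ∎

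## 5. CONCLUSION

For incoherent models with bounded variances, in the range of Assumption 2, the guarantee of Zheng and Allen is optimal over the designs it allows, up to an absolute constant and the removable parameter $\kappa_3$. Its quadratic dependence on the degree arises when part of a strongly correlated neighborhood is repeatedly observed without the rest. Isolated pairs, balanced triples, or order $\sqrt d$ suitably chosen sessions remove this cost.

Theorems 1 and 2 describe the least favorable design with a given overlap index. They do not give the exact requirement of each individual design in this class. We also leave open the logarithmic gap in Theorem 4.

## References

[1] L. Zheng and G. I. Allen, "Learning Gaussian graphical models with differing pairwise sample sizes," in *ICASSP*, 2022.

[2] L. Zheng and G. I. Allen, "Graphical model inference with erosely measured data," arXiv:2210.11625, 2022.

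[3] G. Vinci, G. Dasarathy, and G. I. Allen, "Graph quilting: graphical model selection from partially observed covariances," arXiv:1912.05573, 2019.

[4] N. Meinshausen and P. Bühlmann, "High-dimensional graphs and variable selection with the lasso," *The Annals of Statistics*, vol. 34, no. 3, 2006.

[5] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (lasso)," *IEEE Transactions on Information Theory*, vol. 55, no. 5, 2009.

[6] W. Wang, M. J. Wainwright, and K. Ramchandran, "Information-theoretic bounds on model selection for Gaussian Markov random fields," in *ISIT*, 2010.

[7] J. Scarlett and V. Cevher, "Lower bounds on active learning for graphical model selection," in *AISTATS*, 2017.

[8] A. Datta and H. Zou, "CoCoLasso for high-dimensional error-in-variables regression," *The Annals of Statistics*, vol. 45, no. 6, 2017.

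[9] S. Park, X. Wang, and J. Lim, "Estimating high-dimensional covariance and precision matrices under general missing dependence," arXiv:2006.04632, 2020.

[10] P.-L. Loh and M. J. Wainwright, "High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity," *The Annals of Statistics*, vol. 40, no. 3, 2012.

[11] Y. Wang, J. Wang, S. Balakrishnan, and A. Singh, "Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates," arXiv:1702.02686, 2017.

[12] B. M. Risebrow and T. B. Berrett, "Semi-supervised linear regression with missing covariates," arXiv:2602.13729, 2026.

[13] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Information and Computation*, vol. 132, no. 1, 1997.

[14] E. Hazan and T. Koren, "Linear regression with limited observation," in *ICML*, 2012.

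[15] J. Steinhardt, S. Wager, and P. Liang, "The statistics of streaming sparse regression," arXiv:1412.4182, 2014.

[16] S. Osher, F. Ruan, J. Xiong, Y. Yao, and W. Yin, "Sparse recovery via differential inclusions," *Applied and Computational Harmonic Analysis*, vol. 41, no. 2, 2016.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, 1963.
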